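\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=35mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Inc}{\mathsf{inc}}
\newcommand{\Dec}{\mathsf{dec}}
\newcommand{\Neg}{\mathsf{neg}}
\newcommand{\Half}{\mathsf{half}}
\newcommand{\Dbl}{\mathsf{dbl}}
\newcommand{\Call}{\mathsf{call}}
\newcommand{\Halt}{\mathsf{halt}}

\title{Turing Computation with\\ Three Affine Branches in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carmantini, beim Graben, Desroches and Rodrigues obtain recurrent neural networks from Nonlinear Dynamical Automata, which are maps of the unit square with one diagonal affine branch on each cell of a grid. Their grid grows with the Turing Machine to be simulated. We show that, in exact arithmetic, a $2\times2$ grid suffices for every machine. Three cells compute, and the fourth carries the identity and serves for halting. All coefficients are dyadic rationals. A machine step takes a number of iterations that is polynomial in the size of the machine and bounded independently of the tape. The counts three and four are optimal among maps with diagonal branches on rectangles, for simulations with bounded delay that keep the two halves of the tape in separate coordinates. As consequences, one network architecture with 15 units simulates every machine, with only three parameters depending on the machine, and there is a fixed map of the square with three affine pieces for which point-to-point reachability is undecidable.
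\end{abstract}

\section{Introduction}

This work determines how many cells a Nonlinear Dynamical Automaton (NDA) needs in order to simulate Turing Machines. The question comes from the construction of Carmantini et al.~\cite{CGDR}. They turn a machine with $n_q$ states and $n_s$ symbols into an NDA on a grid of $n_qn_s\times n_s$ cells, and the NDA into a Recurrent Artificial Neural Network (R-ANN) with one unit for each row and column and two for each cell. Minsky's universal machine gives 112 cells and 259 units. Their second stage applies to any NDA, whether or not its cells stand for entries of a transition table, so the size of the network is governed by the size of the grid alone. We prove that every machine is simulated, with bounded delay, by an NDA of the form
\begin{equation}\label{eq:map}
\renewcommand{\arraystretch}{1.8}
\begin{array}{c|cc}
\Phi(x,y) & x<\frac12 & x\ge\frac12\\ \hline
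y\ge\frac38 & \bigl(2^{-n}(x+w),\ \frac y2+\frac1{16}\bigr) & (x,\ y)\\
y<\frac38 & \bigl(2x,\ \frac y2+\frac18\bigr) & \bigl(2x-1,\ \frac34+\varepsilon-2y\bigr)
\end{array}
\end{equation}
where only $n$, $w$ and $\varepsilon$ depend on the machine.

Piecewise affine maps of the plane have been known to be universal since the work of Moore~\cite{Moore} and of Koiran, Cosnard and Garzon~\cite{KCG}. Those constructions use at least one piece per instruction. Small universal machines therefore lead to 22 pieces or more~\cite{Rogozhin}. The instruction count drops to eight if the tape may carry an infinite periodic background~\cite{NW}, and to six with a non-periodic one~\cite{Smith}. Bell and Potapov~\cite{BP} obtain undecidability with two pieces, but in dimension 12 and for reachability from a set of initial points. Among neural models, Siegelmann and Margenstern~\cite{SM} reach universality with nine high-order neurons, and Bournez, Cohen and Wurm~\cite{BCW} iterate ramp networks of width three or four whose depth grows with the machine. Our concern is the number of affine pieces in the plane, and we know of no earlier universal planar map with as few as three or four.

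The construction rests on two ideas. The first is to use the binary digits of $x$ as a stack of pending instructions acting on $y$. The lower branches of \eqref{eq:map} execute instructions, and the upper left branch pushes one fixed procedure, written in the digits of $w$. Packing a whole program into one long word in order to save rules is an old device, used by Matiyasevich for Thue systems~\cite{Mat} and by Neary for tag systems~\cite{Neary}. Here it leaves us with a single procedure that can do nothing conditionally except call itself. The second idea supplies the missing case distinctions. We arrange that on small arguments the procedure is just a reflection. By calling itself it can then fold the line, and finitely many folds carry out any transition table.

\section{Methods}

We first fix the two models and the sense in which one simulates the other. All arithmetic is exact.

\subsection{Turing Machines}

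A Turing Machine $M$ has a set $Q$ of $n_q$ states, a subset $F$ of halting states, an alphabet $\Sigma$ of $n_s$ symbols including a blank, and a transition function
\[
\delta:(Q\setminus F)\times\Sigma\to Q\times\Sigma\times\{\mathcal L,\mathcal R\}.
\]
Its size is $N=n_qn_s$. A configuration is a triple $(l,q,r)$, where $q$ is the state, $r=r_1r_2\ldots$ is the tape from the scanned cell rightwards, and $l=l_1l_2\ldots$ is the rest of the tape, read leftwards. Both are arbitrary infinite words. The steps of $M$ are
\begin{align*}
(l,q,ar)&\mapsto(bl,q',r) &&\text{if }\delta(q,a)=(q',b,\mathcal R),\\
(cl,q,ar)&\mapsto(l,q',cbr) &&\text{if }\delta(q,a)=(q',b,\mathcal L).
\end{align*}

\subsection{Symbolograms and G\"odel codes}

A \emph{symbologram} is an injective map from configurations to $[0,1]^2$ of the form
\[
\psi(l,q,r)=\bigl(\psi_x(q,l),\ \psi_y(q,r)\bigr).
\]
The encoding in~\cite{CGDR} is an example. Our lower bound holds for all symbolograms. Our construction uses one that translates the tape letter by letter into binary digits, so that the encoding does none of the computing.

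For the right half of the tape we use a G\"odel code with gaps, as Siegelmann and Sontag do~\cite{SS}. Number the symbols by $\gamma:\Sigma\to\{0,2,\dots,2n_s-2\}$, giving the blank the number $0$, and the states by $e:Q\to\{2,4,\dots,2n_q\}$. Let $g$ be the least power of two with $g\ge2n_s$, and put
\[
\langle r\rangle=\sum_{k\ge1}\gamma(r_k)g^{-k}\in[0,1].
\]
Because of the gaps, the number $e(q)+\langle r\rangle$ determines $q$ and $r$. The code of the left half is given in Section~\ref{sec:procedure}.

\subsection{Nonlinear Dynamical Automata}

A \emph{rectangular map} is a map $\Phi$ of $[0,1]^2$ to itself, together with a partition of the square into finitely many products of intervals, called cells, on each of which $\Phi$ is a \emph{branch}
\[
(x,y)\mapsto(\lambda_xx+a_x,\ \lambda_yy+a_y)
\]
with real coefficients. An NDA is a rectangular map whose cells form a grid. For integers $0\le w<2^n$ and for $0<\varepsilon\le\frac14$, the map \eqref{eq:map} is an NDA. One of its gains is negative, which the definition allows, although it does not occur in the automata built in~\cite{CGDR}.

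We say that $\Phi$ \emph{simulates $M$ with delay $\tau$} if there is a symbologram $\psi$ such that, for every step $C\mapsto C'$ of $M$,
\[
\Phi^t(\psi(C))=\psi(C')\qquad\text{for some }1\le t\le\tau .
\]
The simulation has \emph{fixed point halting} if $\psi(C)$ is a fixed point of $\Phi$ whenever the state of $C$ lies in $F$.

\section{Turing Machines to four-cell NDAs}

The aim of this section is to prove the following theorem and to show that its count of cells is optimal.

\begin{theorem}\label{thm:main}
From a Turing Machine $M$ of size $N$ one can compute integers $n=O(N^3)$ and $0\le w<2^n$, and a power of two $K=O(N)$, such that the NDA \eqref{eq:map} with $\varepsilon=1/(16K)$ simulates $M$ with delay $O(N^4)$ and fixed point halting. The orbit of $\psi(C)$ reaches a fixed point if and only if $M$ halts from $C$, and it enters the upper right cell only on halting. Configurations with finitely many non-blank symbols have rational codes.
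\end{theorem}

We introduce a small programming language, show that \eqref{eq:map} executes it, and then write $M$ in that language.

\subsection{Programs with one procedure}

A program acts on a real register $u$. There are five arithmetic instructions,
\[
\Inc:u\mapsto u+1,\quad \Dec:u\mapsto u-1,\quad \Neg:u\mapsto-u,\quad
\Half:u\mapsto \tfrac u2,\quad \Dbl:u\mapsto2u,
\]
and two \emph{tests}, $\Call$ and $\Halt$. A \emph{block} is a finite sequence of instructions, executed from left to right. One block $P$, the \emph{procedure}, is fixed.

A program state is a pair $(\sigma,u)$, where $\sigma$ is a finite or infinite sequence of pending instructions. A step acts on the first instruction of $\sigma$. An arithmetic instruction is applied and removed. A test is removed without effect if $u<0$. If $u\ge0$, then $\Halt$ stops the program, while $\Call$ is \emph{expanded}:
\begin{equation}\label{eq:expand}
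(\Call\ \sigma,\ u)\mapsto(P\ \Call\ \sigma,\ u).
\end{equation}
Thus $\Call$ means ``while $u\ge0$, run $P$''.

Every map $u\mapsto\pm2^ju+s$, with $j\in\mathbb Z$ and $s$ a dyadic rational, is computed by an arithmetic block. For instance, to add $k/2^i$ one doubles $i$ times, adds $k$ in unit steps, and halves $i$ times. We use the same symbol for such a map and for a fixed block computing it.

\subsection{Programs to NDAs}

Let $K\ge2$ be a power of two and $\varepsilon=1/(16K)$. We replace $y$ by the coordinate $u$ defined by
\begin{equation}\label{eq:coordinate}
y=\frac14+\frac{u}{32K}.
\end{equation}
The lower row of \eqref{eq:map} is then $u<4K$. In that row $\Phi$ deletes the first binary digit of $x$ and applies
\[
u\mapsto u/2\quad\text{if the digit is }0,\qquad
u\mapsto2-2u\quad\text{if the digit is }1.
\]
In the upper left cell, $\Phi$ applies $u\mapsto u/2-2K$ and prefixes to $x$ the $n$-digit binary word $W$ that represents $w$.

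We give each instruction $\iota$ a binary word $[\iota]$. The following table lists the arithmetic words and the values that $u$ takes as they are consumed in the lower row.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|l}
\iota & [\iota] & \text{successive values}\\ \hline
\Half & 0 & u/2\\
\Dbl & 101 & 2-2u,\ \ 1-u,\ \ 2u\\
\Inc & 1001 & 2-2u,\ \ 1-u,\ \ (1-u)/2,\ \ u+1\\
\Dec & 0110 & u/2,\ \ 2-u,\ \ 2u-2,\ \ u-1\\
\Neg & 100110 & 2-2u,\ \ 1-u,\ \ (1-u)/2,\ \ u+1,\ \ -2u,\ \ -u
\end{array}
\]
For the tests, put $U=[\Inc]^{2K}[\Dbl]$ and
\[
[\Call]=U\;0\;[\Dec]^{2K},\qquad
[\Halt]=U\;1000\;[\Inc]^K[\Dbl]^2\;100 .
\]
Extend $[\,\cdot\,]$ to sequences by concatenation, and define $n$ and $w$ by
\begin{equation}\label{eq:W}
W=[P]\,U .
\end{equation}
The state $(\sigma,u)$ is represented by the point $(0.[\sigma],u)$, with the abscissa written in binary and padded with zeros if $\sigma$ is finite. Every instruction word contains a $0$, so no expansion that occurs ends in an infinite string of ones.

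\begin{lemma}\label{lem:compile}
Let $|u|\le K$, and let $\iota$ be the first instruction of $\sigma$.
\begin{enumerate}
\item If the program steps from $(\sigma,u)$ to $(\sigma',u')$, then $\Phi$ takes $(0.[\sigma],u)$ to $(0.[\sigma'],u')$ in at least one and at most $|[\iota]|$ iterations. The orbit stays in the lower row, except for one visit to the upper left cell if the step is an expansion.
\item If $\iota=\Halt$ and $u\ge0$, then $\Phi$ consumes the prefix $U$ and stops in the upper right cell with ordinate $2u+4K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The table gives four bounds.
\begin{itemize}
\item An arithmetic word started in $[-K,K]$ produces values at most $2K+2<4K$.
\item The word $[\Inc]$ started in $[-K,3K-1]$ produces values at most $3K$.
\item The word $[\Dec]$ started in $[-K,2K]$ produces values at most $4K-2$.
\item The word $[\Dbl]$ started at a non-negative value produces values at most $2$ before its last one.
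\end{itemize}
The first bound settles the arithmetic instructions. By the second and fourth, $U$ is consumed in the lower row and turns $u$ into $2u+4K$. The resulting point lies in the upper row exactly when $u\ge0$.

Suppose $u\ge0$. For $\Halt$ the next digit is $1$, which proves the second claim. For $\Call$ the next digit is $0$, so the upper left branch is applied. It restores the ordinate to $u$ and puts $[P]U$ in front of the remaining part $0[\Dec]^{2K}$ of $[\Call]$. The result represents the right-hand side of \eqref{eq:expand}.

Suppose $u<0$. For $\Call$, the digit $0$ gives $u+2K<2K$, and $[\Dec]^{2K}$ returns to $u$ within the lower row. For $\Halt$, the digits $1000$ give the negative values
\[
2-4u-8K,\qquad 1-2u-4K,\qquad \tfrac12-u-2K,\qquad \tfrac14-\tfrac u2-K .
\]
The last of these exceeds $-K$. Then $[\Inc]^K$ gives $\frac14-\frac u2$, the word $[\Dbl]^2$ gives $1-2u\le2K+1$, and $100$ gives $4u,2u,u$. By the bounds above, all of this takes place in the lower row.
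\end{proof}

\subsection{Folds}

Let $\Lambda=[0,1]$. We call a block \emph{quiet} if, started at any $u\in\Lambda$, it finds the register negative at each of its tests and ends with the value $u$. No expansion occurs in such a run, so quietness does not depend on $P$. A concatenation of quiet blocks is quiet.

We call the procedure $P$ \emph{folding} if it consists of a quiet block followed by $\Neg\ \Dec$. In that case a $\Call$ at $u\in\Lambda$ runs $P$ once, obtains the negative value $-1-u$, and finishes. Its effect is therefore
\begin{equation}\label{eq:basicfold}
u\mapsto u\quad(u<0),\qquad\qquad u\mapsto-1-u\quad(0\le u\le1),
\end{equation}
whatever $P$ does on larger arguments. We may use \eqref{eq:basicfold} while writing $P$ itself, as long as the blocks we write are quiet.

Let $t$ be dyadic, let $d$ be a power of two, and let $\beta(u)=\pm(u-t)/d$. The block $\beta\ \Call\ \beta^{-1}$ is the \emph{right fold} (sign $+$) or the \emph{left fold} (sign $-$) with parameters $(t,d)$. For a folding $P$, equation \eqref{eq:basicfold} gives its action:
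\[
\begin{array}{lll}
\text{right fold:} & \text{fixes }(-\infty,t), & \text{maps }[t,t+d]\text{ by }u\mapsto2t-d-u;\\[2pt]
\text{left fold:} & \text{fixes }(t,\infty), & \text{maps }[t-d,t]\text{ by }u\mapsto2t+d-u.
\end{array}
\]
We call the open half-line the \emph{fixed side}. A fold is quiet if $\Lambda$ lies on its fixed side. By a \emph{dyadic isometry} we mean a map $u\mapsto\pm u+s$ with $s$ dyadic.

\begin{lemma}\label{lem:move}
Let $X\subset\mathbb R$ be compact and non-empty, let $I$ be a compact interval lying strictly to the right or strictly to the left of $X$, and let $f$ be a dyadic isometry. There is a sequence of at most three folds, each with $X$ on its fixed side, which acts as $f$ on $I$ whenever $P$ is folding.
\end{lemma}

\begin{proof}
Left and right folds are mirror images, so we may assume that $I$ is to the right of $X$. Let $B\ge1$ be a power of two such that $X$, $I$ and $f(I)$ lie in $[-B,B]$.

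We first send $I$ far away. Take a dyadic $t$ strictly between $X$ and $I$. The right fold $(t,16B)$ maps $I$ into $[-19B,-15B]$. If $f$ reverses orientation, we follow it by the left fold $(-2B,32B)$, which maps that interval onto $[43B,47B]$. In both cases, what remains to be applied to the current image $I'$ of $I$ is a reflection $u\mapsto s-u$ with $s$ dyadic. Since $s-I'=f(I)$, we have $I'\subset[s-B,s+B]$ and $|s|\ge14B$.

By symmetry again, assume $s>0$. Let $d$ be the power of two in $(2s/5,4s/5]$, and let $t'=(s+d)/2$. Then
\[
B<0.7s<t'\le0.9s<s-B,\qquad t'+d>1.1s>s+B .
\]
So the right fold $(t',d)$ has $X$ on its fixed side, and it maps $I'$ by $u\mapsto 2t'-d-u=s-u$.
\end{proof}

\begin{lemma}\label{lem:table}
Let $I_1,\dots,I_m\subset(1,\infty)$ be pairwise disjoint compact intervals and let $f_1,\dots,f_m$ be dyadic isometries. There is a quiet block of at most $6m$ folds which, whenever $P$ is folding, acts as $f_i$ on $I_i$ for every $i$. From any starting value in these intervals, at most six of its calls are expanded.
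\end{lemma}

The images $f_i(I_i)$ may overlap, so irreversible transition tables are covered.

\begin{proof}
Choose a positive integer $L$ such that all the intervals $I_i-L$ lie strictly to the left of $\Lambda$ and of every $f_j(I_j)$. We move one interval at a time by Lemma~\ref{lem:move}, taking for $X$ the union of $\Lambda$ and the current positions of the other intervals.

In a first round we translate each $I_i$ by $-L$, in order from right to left. The interval being moved is always to the right of $X$. In a second round we apply $u\mapsto f_i(u+L)$ to each $I_i-L$, in order from left to right. The interval being moved is always to the left of $X$. Every fold has $\Lambda$ on its fixed side, so the block is quiet. A point that starts in $I_i$ is on the fixed side of all folds except those used in the two moves of $I_i$.
\end{proof}

\subsection{The machine-simulating procedure}\label{sec:procedure}

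The register will hold the state of $M$ and the right half of the tape. The procedure will have one distinguished call for each symbol. Writing $b$ and moving right will correspond to making the call for $b$, and moving left to returning from a call. The left half of the tape is thus stored as a stack of return addresses.

\subsubsection{Definition of the procedure}

Put $D=2n_q+2$ and $\alpha(u)=g(u-3D)$. For $z\in[0,1]$ write
\[
\langle q,a,z\rangle=e(q)+\frac{\gamma(a)+z}{g},
\qquad\text{so that}\qquad
\langle q,a,\langle r\rangle\rangle=e(q)+\langle ar\rangle .
\]
We use the following compact intervals, which are pairwise disjoint:
\begin{align*}
I_{q,a}&=\{\langle q,a,z\rangle: 0\le z\le1\}\subset[2,D-1] && (q\in Q,\ a\in\Sigma),\\
V&=[D,2D],\\
J_q&=\{\alpha^{-1}(e(q)-D+z):0\le z\le1\}\subset(2D,3D) && (q\in Q).
\end{align*}
The map $\alpha$ is negative on all of them, and on $\Lambda$. Lemma~\ref{lem:table}, applied to this family, gives quiet blocks $A_{\rm stop}$, $A_b$, $A'_b$ ($b\in\Sigma$) and $A_{\rm end}$ with the following actions. Each acts as the identity on the intervals of the family that are not listed for it.
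\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l|l}
\text{block} & \text{intervals} & \text{action}\\ \hline
A_{\rm stop} & I_{q,a},\ \ q\in F & u\mapsto u+3D\\
A_b & I_{q,a},\ \ \delta(q,a)=(q',b,\mathcal R) & \langle q,a,z\rangle\mapsto\alpha^{-1}(e(q')+z)\\
A'_b & J_q,\ \ q\in Q & \alpha^{-1}(e(q)-D+z)\mapsto D+\langle q,b,z\rangle\\
A_{\rm end} & I_{q,a},\ \ \delta(q,a)=(q',b,\mathcal L) & \langle q,a,z\rangle\mapsto D-1-\langle q',b,z\rangle\\
 & V & u\mapsto D-1-u
\end{array}
\]
Each action is a dyadic isometry, since $z$ always has coefficient $\pm1/g$. Let $T_b=\Inc^{\gamma(b)+1}\Dec^{\gamma(b)+1}$. This block has no effect on the register and serves as a label. Taking the symbols in any fixed order, define
\begin{equation}\label{eq:P}
P=A_{\rm stop}\ \alpha\ \Halt\ \alpha^{-1}\
\prod_{b\in\Sigma}\Bigl(A_b\ \alpha\ \Call\ \alpha^{-1}\ T_b\ A'_b\Bigr)\
A_{\rm end}\ \Neg\ \Dec .
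\end{equation}
The blocks $\alpha\ \Halt\ \alpha^{-1}$, $\alpha\ \Call\ \alpha^{-1}$ and $T_b$ are quiet as well. Hence $P$ is folding, and the actions in the table are valid for this $P$. We refer to the tests displayed in \eqref{eq:P} as the \emph{main} tests, to distinguish them from the calls inside folds.

Let $S_b$ be the part of $P$ after the main call for $b$, followed by one $\Call$. To a configuration we associate the program state
\begin{equation}\label{eq:state}
\chi(l,q,r)=\bigl(\Call\ S_{l_1}S_{l_2}\ldots,\ \ e(q)+\langle r\rangle\bigr).
\end{equation}

\begin{lemma}\label{lem:step}
If $C\mapsto C'$ is a step of $M$, the program runs from $\chi(C)$ to $\chi(C')$. If $C=(l,q,r)$ with $q\in F$, the program runs from $\chi(C)$ to the main $\Halt$ and stops there with register $g(e(q)+\langle r\rangle)$.
\end{lemma}

\begin{proof}
Write the configuration as $(l,q,ar)$ and put $z=\langle r\rangle$. The register is $u=\langle q,a,z\rangle\ge2$, so the first call is expanded and the pending sequence becomes $P\ \Call\ S_{l_1}S_{l_2}\ldots$

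If $q\in F$, then $A_{\rm stop}$ and $\alpha$ turn $u$ into $gu>0$, and the program stops.

If $\delta(q,a)=(q',b,\mathcal R)$, then the part of $P$ before $A_b$ leaves the register unchanged, since its main tests all see the negative value $\alpha(u)$. The blocks $A_b$ and $\alpha$ turn the register into $e(q')+z$. The pending sequence is now $\Call\ S_bS_{l_1}\ldots$, so the state is $\chi(bl,q',r)$.

If $\delta(q,a)=(q',b,\mathcal L)$, then the part of $P$ before $A_{\rm end}$ leaves the register unchanged. The blocks $A_{\rm end}\ \Neg\ \Dec$ turn it into
\[
\langle q',b,z\rangle-D=e(q')-D+z',\qquad z'=\langle br\rangle .
\]
This is negative, so the call that follows $P$ is removed and $S_c$ begins, where $c=l_1$. Its first block $\alpha^{-1}$ brings the register into $J_{q'}$, and $T_c\,A'_c$ sends it to $D+\langle q',c,z'\rangle\in V$. The remaining factors of the product in \eqref{eq:P} fix $V$ pointwise. Finally $A_{\rm end}\ \Neg\ \Dec$ gives $\langle q',c,z'\rangle=e(q')+\langle cbr\rangle$. Only the last call of $S_c$ is left, so the state is $\chi(l_2l_3\ldots,q',cbr)$.
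\end{proof}

\subsubsection{Size, delay and halting}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first choose $K$, on which $P$ does not depend. Each use of Lemma~\ref{lem:table} involves $O(N)$ intervals. Their endpoints and the constant terms of their isometries are multiples of $1/g$ of size $O(D)$. In the proofs of Lemmas~\ref{lem:move} and~\ref{lem:table} we can therefore take $L,B=O(D)$, and every fold then has $t\in(2g)^{-1}\mathbb Z$, $|t|=O(D)$ and $1\le d=O(D)$. Since $gD=O(N)$, each fold consists of one call and $O(N)$ arithmetic instructions. The blocks $\alpha^{\pm1}$ and $T_b$ also have length $O(N)$.

In the runs of Lemma~\ref{lem:step}, the register has size $O(D)$ on entry to each fold, and size $O(gD)$ inside all arithmetic blocks. The same holds for the runs of $P$ from $\Lambda$ that the folds start. So a power of two $K=O(N)$, with $K\ge2$, bounds the register throughout, and Lemma~\ref{lem:compile} applies to every step.

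The procedure has $2n_s+2$ blocks from Lemma~\ref{lem:table}, hence $O(N^2)$ folds. The word of each fold has length $O(N)$, so $n=|W|=O(N^3)$ by \eqref{eq:W}. A run in Lemma~\ref{lem:step} passes through at most two copies of $P\ \Call$. On the way, at most six folds per block start a further run of $P$, which contains no expansion. The run therefore takes $O(n_sn)=O(N^4)$ iterations of $\Phi$.

For $q\notin F$, let $\psi(l,q,r)$ be the point that represents \eqref{eq:state}. For $q\in F$, let it be the fixed point at which the orbit of that point stops. In the coordinates $(x,u)$,
\begin{equation}\label{eq:psi}
\psi(l,q,r)=
\begin{cases}
\bigl(0.[\Call][S_{l_1}][S_{l_2}]\ldots,\ \ e(q)+\langle r\rangle\bigr) & q\notin F,\\[3pt]
\bigl(0.Z\,[S_{l_1}][S_{l_2}]\ldots,\ \ 2g(e(q)+\langle r\rangle)+4K\bigr) & q\in F,
\end{cases}
\end{equation}
where $Z$ is a fixed word. The ordinate tells which case holds and determines $q$ and $r$. The word $[S_b]$ begins with $[\alpha^{-1}][\Inc]^{\gamma(b)+1}[\Dec]$, and the words $[\Inc]$ and $[\Dec]$ begin with different digits. Hence the words $[S_b]$ form a prefix code, and the abscissa determines $l$. So $\psi$ is a symbologram. If the tape is eventually blank in both directions, both coordinates have eventually periodic expansions and are rational.

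Lemmas~\ref{lem:compile} and~\ref{lem:step} now give the simulation, a step into a halting state being made of two runs. They also show that the upper right cell is entered only on halting. If $M$ does not halt, the orbit visits both rows infinitely often, so it contains no fixed point. All choices in the construction are effective.
\end{proof}

\subsection{Three affine pieces}

The identity cell takes no part in the computation. If we extend the upper left branch of \eqref{eq:map} to the whole strip $y\ge\frac38$, we obtain a rectangular map $\Phi_3$ with three cells.

\begin{corollary}\label{cor:three}
There are a fixed map $\Phi_3$ with dyadic coefficients and a fixed dyadic point $p$ such that neither of the following is decidable for a given dyadic point of the square: whether its orbit reaches $p$, and whether its orbit converges.
\end{corollary}

\begin{proof}
Take a machine with a one-sided tape and $F=\emptyset$ that recognizes an undecidable set in the following way. On a member of the set, it erases its tape and moves off the left end in a state $q_f$. On any other input, it runs forever without leaving the tape.

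We use \eqref{eq:state} with finite words $l$. An initial configuration has $l$ empty and $r$ eventually blank, so it is represented by a dyadic point. The proof of Lemma~\ref{lem:step} applies unchanged to every step that stays on the tape. On the step that leaves the tape, it shows that the pending sequence becomes empty with register $e(q_f)-D$. Let $p$ be the point with $x=0$ and this value of $u$. From $p$ onwards $u$ is halved at each iteration, so the orbit converges.

If the machine runs forever, the orbit has $u\ge4K$ infinitely often and $u\le K$ infinitely often. It does not converge, and hence does not reach $p$.
\end{proof}

\subsection{Minimality}

Let $M_0$ be the machine with two symbols and three states $q_{\mathcal R}$, $q_{\mathcal L}$, $q_h$. In state $q_{\mathcal R}$ it always moves right and in state $q_{\mathcal L}$ it always moves left, changing neither symbol nor state. The state $q_h$ is halting.

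\begin{theorem}\label{thm:lower}
Let a rectangular map with real coefficients simulate $M_0$ with some finite delay $\tau$, under any symbologram. Then at least three of its cells carry a branch other than the identity. If the simulation has fixed point halting, a further cell carries the identity.
\end{theorem}

\begin{proof}
Suppose that at most two cells carry a branch other than the identity. Two disjoint products of intervals have disjoint projections on one of the axes. Assume first that this is the $x$-axis. Since the branches are diagonal, there is then a function $f$ of one variable such that every iteration either keeps $x$ or replaces it by $f(x)$.

Fix $l$, and start from $(l,q_{\mathcal R},r)$ with $r$ arbitrary. The initial abscissa $x_0$ does not depend on $r$. After $k$ machine steps the abscissa lies in $\{f^j(x_0):0\le j\le\tau k\}$. But the left half of the tape then takes $2^k$ different values as $r$ varies, and $\psi_x(q_{\mathcal R},\cdot)$ is injective. So $2^k\le\tau k+1$ for all $k$, which is false. For the $y$-axis, fix $r$ and argue in the same way with $q_{\mathcal L}$.

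For the last claim, take infinitely many halting configurations with pairwise distinct left halves and pairwise distinct right halves. Two of their codes lie in one cell, and they differ in both coordinates. Each coordinate of the branch on that cell is an affine function with two fixed points, and is therefore the identity.
\end{proof}

\section{NDAs to R-ANNs}

We now apply the second stage of~\cite{CGDR} to \eqref{eq:map}. Let $H$ be the Heaviside function, with $H(0)=1$, and let $R(s)=\max(s,0)$. The Machine Configuration Layer (MCL) holds the current point in two units $c_x,c_y$. The Branch Selection Layer (BSL) consists of
\[
b_x^1=H(c_x),\quad b_x^2=H(c_x-\tfrac12),\quad b_y^1=H(c_y),\quad b_y^2=H(c_y-\tfrac38),
\]
and we write $b_x^3=b_y^3=0$. For the cell in column $i$ and row $j$, and for $k\in\{x,y\}$, the Linear Transformation Layer (LTL) has the unit
\[
t_k^{i,j}=R\Bigl(\lambda_k^{i,j}c_k+a_k^{i,j}-4+2\bigl(b_x^i-b_x^{i+1}+b_y^j-b_y^{j+1}\bigr)\Bigr).
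\]
The next value of $c_k$ is $R(\sum_{i,j}t_k^{i,j})$. For the current cell the BSL input cancels the bias $-4$. For every other cell the two add up to at most $-2$, which silences the unit, because no affine expression in \eqref{eq:map} exceeds $2$ on the square. One pass through the three layers thus computes $\Phi$, with
\[
n_{\rm units}=\underbrace{2}_{\rm MCL}+\underbrace{4}_{\rm BSL}+\underbrace{8}_{\rm LTL}+\underbrace{1}_{\rm bias}=15 .
\]
By Theorem~\ref{thm:main}, this network simulates any machine of size $N$ with $O(N^4)$ passes per step. The machine enters through one synaptic weight, $2^{-n}$, and the two biases containing $w2^{-n}$ and $\varepsilon$.

\section{Discussion}

For simulations with bounded delay under a symbologram, the number of cells needed to simulate all Turing Machines is exactly three, with one more for fixed point halting. Shannon showed that either the states or the symbols of a machine can be reduced to two, at the expense of the other~\cite{Shannon}. In an NDA the rows and the columns can both be reduced to two, at the expense of longer coefficients and a delay. For Minsky's machine, the 112 cells and 259 units of~\cite{CGDR} become 4 cells and 15 units, and the simulation is no longer in real time.

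Some delay is unavoidable. Give $M_0$ an alphabet of $n_s$ symbols and fix the left half of the tape. One step to the right must produce $n_s$ different abscissae, and each is determined by the sequence of cells visited. A simulation with $m$ cells and delay $\tau$ therefore satisfies $m+m^2+\dots+m^\tau\ge n_s$. The best worst-case delay on four cells thus lies between $\Omega(\log N)$ and $O(N^4)$, and we have not tried to narrow this gap.

The intermediate language gives a result of its own. Without $\Halt$, a call computes the function defined by a recursion
\[
f(u)=u\quad(u<0),\qquad
f(u)=(f\circ\alpha_k\circ\cdots\circ f\circ\alpha_1)(u)\quad(u\ge0),
\]
with affine $\alpha_i$. This has the shape of McCarthy's 91 function, whose generalizations with translations were analysed by Knuth~\cite{Knuth}. The proof of Corollary~\ref{cor:three} yields one such recursion, with dyadic coefficients, whose termination on dyadic arguments is undecidable.

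Two questions remain open here. Our folds depend on the negative gain in \eqref{eq:map}, and we do not know whether three branches with positive gains suffice. Also, Theorem~\ref{thm:lower} uses the rectangular cells, the diagonal branches and the form of the encoding. It does not exclude a universal planar map with two pieces once any of these restrictions is dropped.

\end{document}
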